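# Loss Functions and the Axioms of Clustering Quality: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman and Ben-David avoid Kleinberg's impossibility theorem by placing axioms on clustering-quality measures instead of clustering functions. We ask which loss functions such measures can express, in the sense that every highest-quality clustering with $k$ clusters has approximately minimal loss.

We answer this for all *regular* losses. These are built from monotone, homogeneous, Lipschitz cluster costs that meet a mild condition on duplicate points. When the triangle inequality is not required, as in the original axioms, exactly two regular losses can be expressed, up to factors depending on the number of points: the maximum diameter and the weakest link. For every other regular loss and every $k\ge2$, no scale-invariant, consistent measure achieves any finite approximation ratio on sufficiently many points. This includes $k$-median, $k$-medoids and $k$-center, with centers taken from the data.

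On metric data, every regular loss can be expressed within a factor of 2. Over the class of regular losses this factor is optimal, even on the real line. Finally, $k$-means can be expressed exactly, while $k$-median, $k$-medoids and $k$-center cannot, even on Euclidean data of unrestricted dimension.

## 1 Introduction

Kleinberg [8] proved that no clustering function is scale-invariant, consistent and rich. Ackerman and Ben-David [1] restated these principles for *clustering-quality measures*, which score a given clustering, and showed that they then become satisfiable. They also argued that the new axioms are sound, meaning that reasonable ways of judging a clustering satisfy them.

The most common way to judge a clustering is by a loss function, and here Kleinberg has a second negative result. With the number of clusters fixed, minimizing a centroid loss such as $k$-median violates consistency [8, Section 4]. One might expect the move to quality measures to remove this obstacle too. The $k$-median loss never rises under a consistent change, and [1, Section 7] proposes restoring scale invariance by dividing by the loss of the one-cluster partition.

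We show that the obstacle remains, and that no normalization removes it. Every scale-invariant, consistent measure sometimes gives its top score to a clustering whose $k$-median loss is arbitrarily far from optimal. For $k=2$, seven points suffice.

Our main result determines which losses behave this way. It covers the *regular* losses of Section 4, which are built from monotone, homogeneous, Lipschitz cluster costs whose vanishing is unaffected by duplicating a point. To each we attach a number $h\in\{2,3,\dots,\infty\}$, its *reach*. This is the number of points in the longest chain that the loss regards as a tight cluster. For fixed $k\ge2$, and distances that need not be metric, we prove the following (Theorem 1).

- If $h=2$ or $h=\infty$, the loss equals the maximum diameter or the weakest link, up to factors depending on the number $n$ of points. A measure satisfying all the axioms then approximates it within such a factor.
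- Otherwise, for every $n\ge 2kh$, no scale-invariant, consistent measure approximates the loss within any finite factor. The standard losses with centers chosen from the data have $h=3$.

We then examine two ways around this lower bound. The triangle inequality lowers the worst ratio over regular losses to exactly 2 (Theorem 2), although exact $k$-median stays out of reach even on Euclidean data (Theorem 4). For the standard center-based losses, allowing one additional cluster removes the approximation factor altogether (Theorem 5).

Earlier work on these axioms mostly tests one measure at a time. Batool and Hennig [2] verify them for the average silhouette width, and Lenssen and Schubert [11] verify adapted versions for the medoid silhouette. Like the Relative Margin of [1], these measures are not designed to minimize a loss. Van Laarhoven and Marchiori [10] show that modularity fails the analogue of consistency for graphs. Other responses to Kleinberg weaken consistency [4] or pass to hierarchies [9].

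The closest results are Kleinberg's theorem on centroid losses and the proof by Zadeh and Ben-David [12] that single linkage and min-sum are consistent functions for fixed $k$. The positive half of Theorem 1 is close to what [1] and [12] already give. To our knowledge the lower bounds are new. For the standard centroid losses, they extend Kleinberg's theorem from functions to measures and from exact to approximate minimization.

*Paper outline:* Sections 2 and 3 give the definitions, the axioms and the seven-point example. Section 4 introduces regular losses, and Section 5 proves the dichotomy. Section 6 treats metric and Euclidean data, and Section 7 treats the additional cluster.

## 2 Definitions and Notation

Let $X$ be a set of $n$ points. A *pair* is a two-element subset of $X$. A *distance function* $d$ gives each pair a positive length, and $d(x,x)=0$. It is a *metric* if it obeys the triangle inequality.

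A *$k$-clustering* $C$ is a partition of $X$ into $|C|=k$ non-empty clusters. It is *non-trivial* if $2\le k<n$, and we assume this range for $k$ throughout. A pair is *internal* to $C$ if it lies in one cluster, and is *split* by $C$ otherwise. We write $B(C,d)$ for the greatest length of a split pair.

We call $d'$ a *$C$-consistent variant* of $d$ if $d'\le d$ on internal pairs and $d'\ge d$ on split pairs.

Our losses are given by a *cluster cost* $\ell$ and an exponent $1\le p\le\infty$:
$$L(C,d)=\big\|\,(\ell(A,d))_{A\in C}\,\big\|_p .$$
We write $\mathrm{OPT}_k(d)$ for the least loss of a $k$-clustering. In the following examples, $e$ ranges over the pairs in $A$, and $c,x$ range over the points of $A$. The last column is defined in Section 4.

| Loss | $\ell(A,d)$ | $p$ | Reach |
|---|---|---|---|
| maximum diameter | $\max_e d(e)$ | $\infty$ | 2 |
| min-sum | $\sum_e d(e)$ | 1 | 2 |
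| $k$-means | $\big(\sum_e d(e)^2/\lvert A\rvert\big)^{1/2}$ | 2 | 2 |
| $k$-center | $\min_c\max_x d(c,x)$ | $\infty$ | 3 |
| sum of radii | $\min_c\max_x d(c,x)$ | 1 | 3 |
| $k$-median | $\min_c\sum_x d(c,x)$ | 1 | 3 |
| $k$-medoids | $\big(\min_c\sum_x d(c,x)^2\big)^{1/2}$ | 2 | 3 |
| $j$-hop | least $r$ such that any two points are joined inside $A$ by at most $j$ steps of length $\le r$ | $\infty$ | $j+1$ |
| weakest link | the same, with any number of steps | $\infty$ | $\infty$ |
| spanning forest | length of a minimum spanning tree | 1 | $\infty$ |

The square roots only make the losses homogeneous of degree one. On Euclidean data, the square of the $k$-means loss is the usual sum of squared distances to the cluster means.

## 3 The Axioms of Ackerman and Ben-David

A *quality measure* $m$ assigns a non-negative number $m(C,d)$ to each clustering, with larger values being better. The axioms of [1] are as follows.

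**Scale Invariance:** $m(C,cd)=m(C,d)$ for all $c>0$.

**Consistency:** $m(C,d')\ge m(C,d)$ whenever $d'$ is a $C$-consistent variant of $d$.

**Richness:** each non-trivial clustering is the unique maximizer of $m(\cdot,d)$ for some $d$.

**Isomorphism Invariance:** $m(C,d)=m(C',d)$ whenever a distance-preserving permutation of $X$ carries $C$ to $C'$.

The measures we construct take the value 0 on trivial clusterings. A *best $k$-clustering* is one that maximizes $m(\cdot,d)$ among $k$-clusterings.

**Definition 1** (Faithfulness). *Fix $n$ and $k$. A measure is $\alpha$-faithful to $L$ on a class of distance functions if, for each $d$ in the class, every best $k$-clustering $C$ satisfies $L(C,d)\le\alpha\,\mathrm{OPT}_k(d)$. If no class is named, we mean all distance functions.*

*Discussion:* Faithfulness asks little. It ignores how the measure compares different numbers of clusters, and how it ranks inferior clusterings. Every normalization $N(d)/L(C,d)$ with $N(d)>0$ is 1-faithful. The condition must cover all best clusterings, since otherwise a constant measure would qualify.

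Our lower bounds use the acyclicity argument of revealed-preference theory [5].

**Definition 2** (Cycle). *For $\rho>1$, a $\rho$-cycle is a periodic sequence $(C_t,d_t)_{t\in\mathbb Z}$ of $k$-clusterings and distance functions on $X$, with the $C_t$ not all equal, in which $d_{t+1}$ is a $C_t$-consistent variant of $\rho d_t$.*

**Lemma 1.** *Suppose that in some $\rho$-cycle, $L(C,d_t)>\alpha L(C_t,d_t)$ for all $t$ and all $k$-clusterings $C\ne C_t$. Then no scale-invariant, consistent measure is $\alpha$-faithful to $L$ on $\{d_t\}$.*

*Proof.* If $m$ were such a measure, $C_t$ would be the only best $k$-clustering for $d_t$. Hence
$$m(C_t,d_t)=m(C_t,\rho d_t)\le m(C_t,d_{t+1})\le m(C_{t+1},d_{t+1}),$$
and the last inequality is strict when $C_{t+1}\neq C_t$. This contradicts periodicity. □

The proof applies to measures with values in any totally ordered set. It also uses the axioms only on multiples of the $d_t$.

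One data set can generate a cycle. Suppose a permutation $\sigma$ of $X$ satisfies $\sigma C\ne C$ and
$$d(\sigma e)\le\rho\, d(e)\ \text{ for internal }e,\qquad d(\sigma e)\ge\rho\, d(e)\ \text{ for split }e. \tag{1}$$
Then $d_t(e)=d(\sigma^te)$ and $C_t=\sigma^{-t}C$ form a $\rho$-cycle, each term of which is a relabeling of $(C,d)$.

**Example 1** (Seven points). Let $X=\mathbb Z_7$, $C=\{\{0,1,2,3\},\{4,5,6\}\}$ and $\sigma(i)=i+1$. Set $d=\rho^{w}$, with $w$ given below. Stars mark the split pairs.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $w(i,i+1)$ | $0$ | $0$ | $1$ | $-1^\star$ | $0$ | $0$ | $-1^\star$ |
| $w(i,i+2)$ | $3$ | $0$ | $1^\star$ | $2^\star$ | $3$ | $1^\star$ | $2^\star$ |
| $w(i,i+3)$ | $7$ | $1^\star$ | $2^\star$ | $3^\star$ | $4^\star$ | $5^\star$ | $6^\star$ |

Read cyclically, each row rises by exactly one after a starred entry and by at most one after any other entry. So (1) holds.

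With centers 1 and 5, the clustering $C$ has 2-median loss 5 and 2-center loss 1. We claim that every other 2-clustering has both losses at least $\rho$.

The pairs shorter than $\rho$ are $01,12,13,34,45,56,60$. Suppose every non-center is joined to its center by one of them. Then 1 or 2 is a center, because 1 is the only neighbor of 2. If 2 is a center, the other center must serve $0,3,4,5,6$, which is impossible. So 1 is a center, and the other center must serve $4,5,6$. It is therefore 5, and the clustering is $C$.

Since $\rho$ is arbitrary, Lemma 1 excludes every finite ratio for both losses.

## 4 Regular Losses

### 4.1 The Class

In this section we allow pairs of length zero. A *duplicate* of $x$ is a new point at distance 0 from $x$ whose other distances equal those of $x$.

**Definition 3** (Regular Loss). *A loss is regular if its cluster cost $\ell\ge0$ has the following properties.*

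1. *$\ell(A,d)$ depends only on the distances inside $A$, and is unchanged by renaming points.*
2. *$\ell$ is non-decreasing in each distance, and $\ell(A,cd)=c\,\ell(A,d)$ for $c\ge0$.*
3. *For each $A$, the function $\ell(A,\cdot)$ is Lipschitz.*
4. *Two points at distance 1 have positive cost.*
5. *Adding a duplicate does not change whether the cost is zero.*

Every loss in the table is regular.

### 4.2 Free Graphs and Reach

We describe a regular loss by its threshold graphs, a classical viewpoint in clustering [6]. For a graph $G$ on $A$, let $\delta_G$ be 0 on edges and 1 on all other pairs.

**Definition 4** (Reach). *A graph $G$ on $A$ is free if $\ell(A,\delta_G)=0$. The reach of $L$ is the supremum of all $j$ such that the path on $j$ vertices is free.*

Complete graphs are free, so the reach is at least 2. Adding edges to a free graph keeps it free. Let $\tau(A,d)$ be the least $r\ge0$ for which the pairs of length at most $r$ form a free graph on $A$.

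**Lemma 2.** *For a regular loss and each $n$, there is $K\ge1$ such that, whenever $|A|\le n$,*
$$\tau(A,d)/K\le\ell(A,d)\le K\tau(A,d).$$

*Proof.* Write $r=\tau(A,d)$, and let $G$ be the free graph of pairs of length at most $r$. Obtain $d^0$ from $d$ by setting these lengths to zero. Then $d^0$ is at most a multiple of $\delta_G$, so $\ell(A,d^0)=0$. Since $\|d-d^0\|_\infty\le r$, the Lipschitz property gives the upper bound.

If $r>0$, the graph $H$ of pairs shorter than $r$ is not free, and $d\ge r\delta_H$. Thus $\ell(A,d)\ge r\,\ell(A,\delta_H)$. The lower bound follows because there are finitely many non-free graphs on at most $n$ vertices, up to renaming. □

Say that $G$ *maps onto* $H$ if some surjection between their vertex sets sends adjacent vertices to equal or adjacent vertices. These are the graph versions of the non-expanding maps used by Carlsson and Mémoli [3].

**Lemma 3.** *Let $L$ be regular with reach $h$.*

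1. *If a free graph maps onto $H$, then $H$ is free.*
2. *Every free graph is connected, and the path on $j$ vertices is free exactly when $j\le h$.*
3. *If $h=2$, only complete graphs are free. If $h=\infty$, all connected graphs are free.*

*Proof.* For part 1, let $\phi$ map the free graph $G$ onto $H$. Join two vertices of $G$ whenever their images are equal or adjacent. The resulting graph contains $G$, so it is free. It is also obtained from a copy of $H$ by adding duplicates, so $H$ is free.

For part 2, a disconnected graph maps onto two isolated vertices, and that graph is not free. Also, every path maps onto all shorter paths.

For part 3, a connected graph with non-adjacent vertices $x,y$ maps onto the three-vertex path: send $x$ and $y$ to the ends and everything else to the middle. So no such graph is free when $h=2$. Finally, a walk that visits every vertex of a connected graph maps a path onto that graph. □

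Call two losses *equivalent* if each is at most a multiple of the other, with a factor depending only on $n$. By Lemmas 2 and 3, a regular loss of reach 2 is equivalent to the maximum diameter, and one of reach $\infty$ is equivalent to the weakest link.

## 5 The Dichotomy

**Theorem 1.** *Let $L$ be a regular loss of reach $h$, and let $k\ge2$. Distance functions need not be metrics.*

*(a) If $h=2$ or $h=\infty$, then $L$ is equivalent to the maximum diameter or to the weakest link, respectively. Some measure satisfying all four axioms is $\alpha_n$-faithful to $L$ for every $n$, with $\alpha_n$ finite.*

*(b) If $3\le h<\infty$ and $n\ge2kh$, then no scale-invariant, consistent measure is $\alpha$-faithful to $L$ for any finite $\alpha$.*

### 5.1 Measures for the Two Extremes

We first show how to obtain richness without changing the best $k$-clusterings.

**Lemma 4.** *Let $L$ be regular, and let $N(C,d)$ be either $B(C,d)$ or $L(\{X\},d)$. Let $\mu$ be either $N/L$ or $\max\{1,N/L\}$. If $\mu$ is consistent, then there are constants $\gamma_n>0$ such that $\gamma_n^{|C|}\mu(C,d)$ satisfies all four axioms.*

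*Proof.* Only richness needs an argument. Given a non-trivial $C$ and $R>1$, let $d$ be 1 on internal pairs and $R$ on split pairs. A set of at least two points has $\tau=1$ if it lies in one cluster of $C$. Otherwise it has $\tau=R$, because free graphs are connected.

By Lemma 2, there is therefore $Q\ge1$, depending only on $L$ and $n$, such that every non-trivial $C'$ satisfies
$$R/Q\le\mu(C',d)\le QR\quad\text{if $C'$ equals or refines $C$},$$
and $\mu(C',d)\le Q$ otherwise. With $\gamma_n=1/(2Q^2)$, the clustering $C$ beats all its proper refinements. For large $R$ it beats all other clusterings as well. □

*Proof of Theorem 1(a).* By equivalence, it is enough to find 1-faithful measures for the two named losses.

For the maximum diameter $L$, take
$$\mu(C,d)=\max\Big\{1,\frac{B(C,d)}{L(C,d)}\Big\}=\frac{\operatorname{diam}(X,d)}{L(C,d)}.$$
The first expression shows that $\mu$ is consistent, and the second that it is 1-faithful. Now apply Lemma 4.

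For the weakest link $L$, take $S/L$, where $S(C,d)$ is the least length of a split pair. This is the reciprocal of the Weakest Link measure, which satisfies the four axioms by [1, Theorem 7].

Let $r_1\le\dots\le r_{n-1}$ be the edge lengths of a minimum spanning tree of $X$, and consider any $k$-clustering. The pairs of length at most $L$ form a graph with at most $k$ components, so $L\ge r_{n-k}$. The pairs shorter than $S$ form a graph with at least $k$ components, so $S\le r_{n-k+1}$. Deleting the $k-1$ longest tree edges gives a clustering that attains both bounds. Hence every best $k$-clustering attains both, and in particular minimizes $L$. □

### 5.2 From Graphs to Distances

The next lemma reduces the construction of cycles to a question about graphs.

**Lemma 5.** *Let $(G_t,C_t)$ be a periodic sequence of graphs on $X$ and $k$-clusterings of $X$ such that*

*(i) every edge of $G_{t+1}$ is an edge of $G_t$ or is internal to $C_t$;*

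*(ii) every pair is internal to some $C_t$.*

*Then for every $\rho>1$ there is a $\rho$-cycle $(C_t,d_t)$ with $d_t\le1$ on the edges of $G_t$ and $d_t\ge\rho$ on all other pairs.*

*Proof.* By (ii) and periodicity, the following numbers are finite:
$$u_t(e)=\min\{j\ge0: e\text{ is internal to }C_{t+j}\},$$
$$v_t(e)=\min\{j\ge1: e\text{ is internal to }C_{t-j}\}.$$
Put $w_t(e)=-u_t(e)$ if $e$ is an edge of $G_t$, and $w_t(e)=v_t(e)$ otherwise. Then $d_t=\rho^{w_t}$ is periodic and obeys the stated bounds. We compare $w_{t+1}$ with $w_t+1$ in three cases.

- If $e$ is internal to $C_t$, then $w_t(e)\ge0$ and $w_{t+1}(e)\le v_{t+1}(e)=1$. So $w_{t+1}(e)\le w_t(e)+1$.
- If $e$ is split by $C_t$ and is an edge of $G_t$, then $w_{t+1}(e)\ge-u_{t+1}(e)=w_t(e)+1$.
- If $e$ is split by $C_t$ and is not an edge of $G_t$, then by (i) it is not an edge of $G_{t+1}$. So $w_{t+1}(e)=v_t(e)+1=w_t(e)+1$.

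Thus $d_{t+1}$ is a $C_t$-consistent variant of $\rho d_t$. Since $k\ge2$, condition (ii) also shows that the $C_t$ are not all equal. □

### 5.3 Intermediate Reach

We arrange the data as two pools joined by a chain. The chain is just long enough to force the clustering, and we feed points along it from one pool to the other.

*Proof of Theorem 1(b).* Let $q=kh$. A *layering* is an ordered partition $(V_1,\dots,V_q)$ of $X$ into non-empty layers, in which $V_2,\dots,V_{q-1}$ are singletons. Its graph $G$ joins points in equal or consecutive layers. Its clustering $C$ groups the layers into $k$ blocks of $h$ consecutive layers.

*The clustering is forced.* We claim that $C$ is the only $k$-clustering all of whose clusters induce free subgraphs of $G$. Each cluster of $C$ induces an $h$-vertex path with duplicates added, so it is free.

Conversely, a set that induces a free subgraph is connected, so it meets an interval of layers. Sending each point to its layer maps this subgraph onto a path. By Lemma 3, the interval has at most $h$ layers. If $k$ such sets cover all $kh$ layers, their intervals must be disjoint and have exactly $h$ layers each. The sets are then the clusters of $C$.

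*Moves.* If $|V_1|\ge2$, a *forward move* selects $x\in V_1$ and passes to the layering
$$(V_1\setminus\{x\},\ \{x\},\ V_2,\ \dots,\ V_{q-2},\ V_{q-1}\cup V_q).$$
The only edges it creates run between the old layers $V_{q-2}$ and $V_q$. Since $h\ge3$, these layers lie in one cluster of the old clustering. So the move satisfies condition (i) of Lemma 5.

A *backward move* is the mirror image, and also satisfies (i). Every move can be undone by a move in the opposite direction.

*Every pair becomes internal.* Fix a starting layering and a pair $\{x,y\}$. Make backward moves until $|V_q|=1$. Now $|V_1|=n-q+1\ge q+1$, so we can make $q$ forward moves. In doing so, first select whichever of $x,y$ lie in $V_1$.

After two of these moves, neither point is in the first layer. Each of the remaining $q-2$ moves advances each of them by one layer, until it reaches the last. So both end in the last layer, where the pair is internal. Undo all the moves to return to the starting layering.

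Concatenating these round trips over all pairs gives a periodic sequence satisfying (i) and (ii).

*The losses.* Take the $\rho$-cycle from Lemma 5. Under $d_t$, every cluster of $C_t$ has $\tau\le1$. Every other $k$-clustering $C'$ has a cluster that is not free in $G_t$, and that cluster has $\tau\ge\rho$. Lemma 2 gives
$$L(C_t,d_t)\le kK,\qquad L(C',d_t)\ge\rho/K,$$
where $K$ does not depend on $\rho$. Choose $\rho>\alpha kK^2$ and apply Lemma 1. □

**Corollary 1.** *Let $k\ge2$ and $n\ge6k$. On general distance functions, no scale-invariant, consistent measure approximates $k$-median, $k$-medoids, $k$-center or the sum of radii within any finite factor. The same holds for every $k$-clustering function that is scale-invariant and consistent in Kleinberg's sense.*

*Proof.* These losses have reach 3. Kleinberg's conditions on a function $f$ say that $f(d)$ is unchanged by scaling and by passing to an $f(d)$-consistent variant. For such an $f$, the indicator of $C=f(d)$ is a scale-invariant, consistent measure whose only best $k$-clustering is $f(d)$. □

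## 6 Metric and Euclidean Data

### 6.1 The Factor Two

For large $\rho$, the cycles above violate the triangle inequality. The next theorem shows how much of the obstruction is left when that inequality holds.

**Theorem 2.**

*(a) For every regular loss, some measure satisfying all four axioms is 2-faithful on metrics, for all $n$ and $k$.*

*(b) For every $k\ge2$ there is a regular loss with the following property. For each $\alpha<2$ there is an $n$ such that no scale-invariant, consistent measure is $\alpha$-faithful on $n$-point subsets of the real line.*

*Proof of (a).* The measure $B/L$ is consistent, so Lemma 4 applies. Let $D$ be the diameter of $X$, attained by $x,y$. Every non-trivial clustering has $D/2\le B\le D$. Indeed, if $x$ and $y$ share a cluster, any point of another cluster is at least $D/2$ from one of them.

Comparing a best $k$-clustering $C$ with one of least loss gives
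$$\frac{D}{L(C,d)}\ge\frac{B(C,d)}{L(C,d)}\ge\frac{D/2}{\mathrm{OPT}_k(d)}.\qquad\square$$

*Proof of (b).* For each $N\in\{k^2,k^3,\dots\}$ we build a data set satisfying (1) with $\rho=2-2/N$. We then define one loss that serves for all $N$.

*The data.* Let $Y=\{-N,0,1,\dots,N-1\}$. Define a permutation $\pi$ of $Y$ by $\pi(0)=-N$ and $\pi(y)=|y|-1$ for $y\ne0$. For distinct non-zero $y,y'\in Y$,
$$|\pi(y)-\pi(y')|\le|y-y'|<\rho|y-y'|, \tag{2}$$
and for non-zero $y\in Y$,
$$|\pi(y)-\pi(0)|=|y|+N-1\ge(2-1/N)|y|>\rho|y|. \tag{3}$$

Let $U=\{3i,\,3i+1:0\le i\le k-2\}$ and $X=Y\times U$. Place $(y,u)$ on the line at $y+\varepsilon s_yu$, where $s_0=1$ and $s_y=\rho$ for $y\ne0$. Let $\sigma(y,u)=(\pi(y),u)$.

The clustering $C$ consists of the $k-1$ pairs $\{(0,3i),(0,3i+1)\}$ and one cluster holding the other $M_N=2(k-1)N$ points. Clearly $\sigma C\ne C$.

A pair whose points share the first coordinate $y$ is stretched by $\sigma$ by the factor $s_{\pi(y)}/s_y$. For $y=0$ this is exactly $\rho$, which meets both inequalities in (1). For $y\ne0$ it is at most 1, and the pair is internal. For all other pairs, (1) follows from the strict inequalities (2) and (3) once $\varepsilon$ is small.

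Fix such an $\varepsilon=\varepsilon_N\le1/(12k)$. Then $X$ has diameter at most $2N$ and least distance $\varepsilon$. The only pairs shorter than $\rho\varepsilon$ are the $k-1$ two-point clusters of $C$.

*The loss.* Let $p=\infty$ and $\ell(A,d)=g(|A|)\operatorname{diam}(A,d)$. Here $g(M_N)=\varepsilon_N/(2N)$ for each $N$, and $g=1$ on all other sizes. This loss is regular. Call the sizes $M_N$ *discounted*; they form a geometric progression with ratio $k$.

We have $L(C,d)=\varepsilon$. Suppose that a $k$-clustering $C'$ has loss below $\rho\varepsilon$. Any three points span at least $2\varepsilon$, so each cluster of $C'$ has at most two points or has a discounted size.

The largest cluster of $C'$ has more than $M_N/k\ge4$ points and fewer than $kM_N$. Its size is therefore $M_N$. The other $k-1$ clusters hold $2(k-1)$ points in total, which is less than any discounted size. So they are all pairs shorter than $\rho\varepsilon$, and $C'=C$.

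Lemma 1 now excludes every $\alpha<\rho$, and $\rho\to2$ as $N\to\infty$. □

The loss in (b) is built for the purpose. A particular loss may allow a smaller factor.

**Proposition 1.** *On metrics, some measure satisfying all four axioms is $\sqrt2$-faithful to $k$-center for all $n$ and $k$. For $k=2$ and $n=7$, no scale-invariant, consistent measure is $\alpha$-faithful to it on metrics with $\alpha<2^{1/7}$.*

*Proof.* Use $B/L$ again, and scale so that $\mathrm{OPT}_k(d)=1$. Let $C^*$ have least loss, and fix a pair of length $D=\operatorname{diam}(X,d)$. If $C^*$ splits this pair, its value is $D$, and every best clustering has loss 1.

Otherwise $1\le D\le2$. Write $\beta=B(C^*,d)$. Moving a non-center endpoint of the pair to another cluster splits the pair and gives loss at most $\max\{1,\beta\}$. The best value of $B/L$ is thus at least
$$\max\Big\{\beta,\frac{D}{\max\{1,\beta\}}\Big\}\ge\sqrt D .$$
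So a best clustering has loss at most $D/\sqrt D\le\sqrt2$.

For the lower bound, we check that Example 1 is a metric when $\rho=2^{1/7}$. Any two lengths add up to at least $2/\rho=\rho^6$, so only the pair $\{0,3\}$, of length 2, needs attention. For every other point $z$, the table gives $w(0,z)+w(z,3)\ge0$. Hence $d(0,z)+d(z,3)\ge2$. □

### 6.2 Means and Medoids

For $k$-means and min-sum, the normalization proposed in [1] works once it is truncated.

**Theorem 3.** *For each of $k$-means and min-sum, some measure satisfying all four axioms is 1-faithful on all distance functions, for all $n$ and $k$.*

*Proof.* Both losses have the form
$$L(C,d)^p=\sum_{A\in C}g(|A|)\sum_{e\subseteq A}d(e)^p,$$
with $g(s)=1/s$ or $g(s)=1$. Let $\mu(C,d)=\max\{1,L(\{X\},d)/L(C,d)\}$.

For $\theta>1$, we have $\mu\ge\theta$ exactly when $L(\{X\},d)^p-\theta^pL(C,d)^p\ge0$. The left side is linear in the numbers $d(e)^p$. A split pair has coefficient $g(n)>0$, and a pair inside a cluster $A$ has coefficient $g(n)-\theta^pg(|A|)<0$. Consistent changes therefore preserve the inequality, and $\mu$ is consistent.

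Now make $k-1$ uniformly chosen points into singletons, and keep the other $s=n-k+1$ points together. The expected value of $L^p$ is
$$\frac{g(s)\,s(s-1)}{g(n)\,n(n-1)}\,L(\{X\},d)^p<L(\{X\},d)^p .$$
So the best value of $\mu$ exceeds 1, and every best $k$-clustering minimizes $L$. Apply Lemma 4. □

Requiring the centers to be data points changes the answer, even in Euclidean space.

**Theorem 4.** *Let $k\ge2$ and $n=7k$. For each of $k$-median, $k$-medoids and $k$-center, no scale-invariant, consistent measure is 1-faithful on $n$-point subsets of $\mathbb R^{n-1}$.*

*Proof.* A distance function close enough to the constant 1 is realized in $\mathbb R^{n-1}$. Indeed, its Gram matrix at a base point is close to the positive definite Gram matrix of a regular simplex. It therefore suffices to find cycles $d_t=\rho^{w_t}$, with $w_t$ independent of $\rho$, in which $C_t$ is the unique minimizer of the loss for all $\rho>1$ close to 1.

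For $k$-center, the cycle of Section 5.3 has this property. There $C_t$ has loss at most 1, and every other $k$-clustering has loss at least $\rho$.

For the other two losses, take indices in $\mathbb Z_3$. Let $X$ consist of points $c_0,c_1,c_2$, sets $O_0,O_1,O_2$ of $k-1$ *outliers* each, and a set $Z$ of $4k$ points. Let $C_t$ make the points of $O_t$ singletons and keep everything else together. A pair meets at most two of the $O_i$, so it is internal to some $C_t$.

Define weights $b$ on pairs as follows:

- $b=0$ on the pairs $\{c_i,c_j\}$ and on the pairs $\{c_i,z\}$ with $z\in Z$;
- for $o\in O_j$, $b(c_i,o)=1$ if $i\ne j$, and $b(c_i,o)=2$ if $i=j$;
- $b=3$ on all other pairs.

For $z\in Z$, let $a_t(c_i,z)$ be 0 if $i=t$ and 1 otherwise. For every other pair, let
$$a_t(e)=\min\{j\ge0: e\text{ is internal to }C_{t-1-j}\}\in\{0,1,2\}.$$
If $C_t$ splits $e$, then $a_{t+1}(e)=a_t(e)+1$. Otherwise $a_{t+1}(e)\le1\le a_t(e)+1$. Hence $w_t=(2n+1)b+a_t$ defines a $\rho$-cycle.

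A *solution* is a $k$-clustering with a center in each cluster. Its weight is the total weight of the $n-k$ pairs that join non-centers to their centers. Let $S_i$ be the solution $C_i$ with center $c_i$ in the large cluster. We claim that $S_0,S_1,S_2$, each of $b$-weight $2(k-1)$, are the only solutions of least $b$-weight.

If no $c_i$ is a center, at least $3k$ points of $Z$ pay 3 each. Otherwise at least $2(k-1)$ outliers are non-centers, and each pays at least 1. Equality requires the centers to be one $c_i$ and $k-1$ outliers, the other outliers to pay exactly 1, and all remaining points to pay 0. Then the outlier centers are the points of $O_i$, and every non-center is assigned to $c_i$. This proves the claim.

Every solution has $a_t$-weight between 0 and $2n$. So a solution of least $w_t$-weight is one of the $S_i$. The $a_t$-weight of $S_t$ is at most $4(k-1)$, while the other two have $a_t$-weight at least $|Z|=4k$. Thus $S_t$ is the unique solution of least $w_t$-weight.

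Finally, for $p\in\{1,2\}$, the $p$-th power of the cost of a solution under $d_t$ is
$$\sum_e\rho^{\,p\,w_t(e)}=(n-k)+p\ln\rho\sum_ew_t(e)+O(\ln^2\rho),$$
where the sums run over its $n-k$ pairs. For $\rho$ close to 1, the clustering $C_t$ is therefore the unique minimizer of the loss. Lemma 1 completes the proof. □

## 7 One Additional Cluster

The lower bounds compare clusterings with the same number of clusters. For center-based losses, they cannot be extended to allow even one more.

**Theorem 5.** *Let $L$ be $k$-median, $k$-medoids, $k$-center or the sum of radii. There is a measure satisfying all four axioms such that, for every distance function $d$ and every $k$ with $k+1<n$, each best $(k+1)$-clustering has loss at most $\mathrm{OPT}_k(d)$.*

*Proof.* Use $B/L$ and Lemma 4. Take a $k$-clustering of least loss, with its centers, and a pair of length $D=\operatorname{diam}(X,d)$. If the pair is internal, let $x$ be an endpoint that is not a center. Otherwise let $x$ be any non-center.

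Making $x$ a singleton gives a $(k+1)$-clustering with $B=D$ and loss at most $\mathrm{OPT}_k(d)$. A best $(k+1)$-clustering $C$ therefore satisfies
$$\frac D{L(C,d)}\ge\frac{B(C,d)}{L(C,d)}\ge\frac D{\mathrm{OPT}_k(d)}.\qquad\square$$

## 8 Conclusions

Passing from clustering functions to quality measures makes Kleinberg's axioms satisfiable, but his obstruction to centroid losses survives. For fixed $k$ and general distances, the only regular losses that the axioms admit, up to factors depending on $n$, are the maximum diameter and the weakest link. On metrics all regular losses are admitted within a factor of 2, and no smaller factor works for the whole class.

This limits the soundness of the axioms. If ranking clusterings by their $k$-median loss counts as a reasonable notion of quality, then scale invariance and consistency exclude a reasonable notion, however it is normalized.

We have not determined the exact metric ratios for $k$-median and $k$-center. We also leave open whether the dichotomy extends to costs that are not Lipschitz, such as the geometric mean of the diameter and the weakest link.
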